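# A Limit-Policy Analysis of On-Policy Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time bounds for Q-learning with an $\epsilon$-softmax learning policy pay for the least exploratory policy that the algorithm could use. They are therefore exponential in the diameter even on a gridworld. We show that only the *limit policy*, the $\epsilon$-softmax of $Q^*$, needs to explore. From any initialization, on-policy Q-learning attains the sharp off-policy rate $\widetilde{\mathcal O}(\mu_\infty^{-1}(1-\gamma)^{-4}\xi^{-2})$ for accuracy $\xi$, where $\mu_\infty$ is the smallest stationary probability under that policy. The burn-in exceeds the exploration time of the limit policy by a factor polynomial in the number of states and the inverse temperature. Up to additive absolute constants, the two degrees are $\log|\mathcal A|/\log(1/\gamma)$ and $\log(|\mathcal A|/\epsilon)/\log(1/\gamma)$, and both are necessary. On a gridworld with $n$ states, every positive temperature gives convergence in $\widetilde{\mathcal O}(n^2)$ steps, whereas $\epsilon$-greedy can require $e^{\Omega(\sqrt n)}$.

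The difficulty is circular: the learning policy resembles its limit once the estimates are accurate, and accuracy requires exploration. We break the circle by bounding, without any coverage condition, how often the estimate is wrong *at the current state*. Kac's formula then bounds the delay caused by each such step.

## 1 Introduction

In reinforcement learning, an agent's estimates decide which data it will see. Q-learning [1] is the basic example, since it is usually run with a policy that favors the actions it currently values most.

When the behavior policy is fixed, the sample complexity is well understood. It is determined by the stationary distribution and the mixing or hitting time of that policy [2, 3]. For time-varying policies, Nanda and Chen [4] prove a finite-time bound assuming only that some policy is irreducible. Their bound contains a factor $(|\mathcal A|/\epsilon)^{4r_b}$, where $r_b$ is at least the diameter of the transition graph. Singh et al. [5] work with the smallest stationary probability over all possible iterates.

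Both analyses guard against an unfavorable policy that persists forever. However, a wrong estimate affects the trajectory only at states that are visited, and these are the states where it gets corrected. This suggests a question.

> *If off-policy Q-learning is efficient under the policy to which on-policy Q-learning converges, must on-policy Q-learning be efficient too?*

The answer is yes at every positive temperature and no at temperature zero.

### 1.1 Main Contributions

- **Coverage under one policy suffices.** Theorem 1 and Corollary 1 involve no exploration parameter other than those of the limit policy. The leading term equals the sharp off-policy term, and the overhead is polynomial.
- **The degree of the overhead.** Proposition 1 shows that both exponents are correct up to additive absolute constants, for all stepsize rules. It also shows that no polynomial overhead is possible for $\epsilon$-greedy.
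- **Nearly linear overhead under local access.** Theorem 2 improves the bound when the limit policy reaches nearby states easily. This separates $\epsilon$-softmax from $\epsilon$-greedy exponentially on a gridworld (Corollary 2), although the softmax enters [4, 5] as a device for the analysis.

### 1.2 Related Literature

**Q-learning.** Li et al. [2] obtained the sharp quartic dependence on the horizon under a fixed behavior policy, and Peng [3] reduced the transient to an additive hitting time. We use Peng's Bellman envelopes and variance bound to remove the sampling noise. Results that permit adaptive sampling assume a covering time or a uniform visitation bound [6, 7], or take a worst case over policies [4, 5]. That the limit policy governs the *asymptotic* regime is to be expected. To our knowledge, no earlier result shows that this regime is reached with polynomial overhead.

**Exploration without uniform assumptions.** Hu, Ji and Telgarsky [8] analyze actor–critic assuming ergodicity only for the maximum-entropy optimal policy. Their constants come from a KL ball around that policy and, as they note, can be exponential. Dann et al. [9] study $\epsilon$-greedy methods in episodic problems through a gap that is minimized over candidate value functions.

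**Related techniques.** Charging an error to the next state of the trajectory is standard for optimistic Q-learning [10, 11]. Lemma 2 does this without optimism. Lemma 3 is a time-inhomogeneous relative of O'Cinneide's entrywise perturbation bound [12], and its return-time estimate also appears in [3]. The lower bound uses combination locks [13]. The exponent $\log|\mathcal A|/\log(1/\gamma)$ is familiar from sparse sampling [14].

Section 2 fixes the setting and Section 3 states the results. Sections 4 and 5 prove the two theorems, and Section 6 treats the gridworld. The remaining proofs are in the appendices.

## 2 Background

### 2.1 Reinforcement Learning

Consider an MDP with $n=|\mathcal S|$ states, $m=|\mathcal A|\ge2$ actions, kernel $p$, rewards $|\mathcal R(s,a)|\le1$ and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. For a table $Q$, write $Q(s)$ for its row at $s$ and $V(s)=\max_aQ(s,a)$, with matching subscripts and superscripts. The Bellman operator is
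$$[\mathcal HQ](s,a)=\mathcal R(s,a)+\gamma\sum_{s'}p(s'|s,a)V(s'),$$
and $Q^*$ is its fixed point. Unmarked norms are sup norms.

### 2.2 Q-Learning with $\epsilon$-Softmax Policies

We study the algorithm of [4]. Start from any $S_0$ and any $\|Q_0\|\le H$. At step $k$, draw $A_k\sim\pi_k(\cdot|S_k)=f(Q_k(S_k))$, set $Y_k=(S_k,A_k)$, observe $S_{k+1}$, and update the single entry
$$Q_{k+1}(Y_k)=(1-\alpha)Q_k(Y_k)+\alpha\big(\mathcal R(Y_k)+\gamma V_k(S_{k+1})\big).$$
We take $\alpha\in(0,1]$, so that $\|Q_k\|\le H$. Let $\mathcal F_k$ be the history up to and including $S_k$. The policy map is
$$f(x)=\frac{\epsilon}{m}\mathbf 1+(1-\epsilon)\,\sigma(x/\tau),\qquad \sigma(x)=\arg\max_{q\in\Delta(\mathcal A)}\{q^\top x+\nu(q)\},$$
with $\epsilon\in(0,1)$ and $\tau\in(0,1]$. The function $\nu$ is continuous, $1$-strongly concave for $\|\cdot\|_1$, and invariant under permutations of the actions. The entropy is an example. We use $\tau=0$ to denote $\epsilon$-greedy.

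With $\lambda=\epsilon/m$, the upper bounds use only three properties:
$$f_a(x)\ge\lambda,\qquad \|f(x)-f(x')\|_1\le\frac{\|x-x'\|}{\tau},\qquad f_a(x)\ge\frac1m-\frac{\max_b x_b-x_a}{\tau}.\tag{1}$$
The second follows from strong concavity [15, Theorem 5.26]. For the third, symmetry and uniqueness of the maximizer show that $\sigma$ preserves the order of coordinates. A maximal coordinate thus has probability at least $1/m$. Now raise $x_a$ to the maximum and apply the second property.

## 3 Main Results

We make the same assumption as [4].

**Assumption 1.** Some policy induces an irreducible chain on $\mathcal S$.

The *limit policy* is $\pi_\infty(\cdot|s)=f(Q^*(s))$. It has full support, so its chain is irreducible. Let $\mu$ be its stationary distribution, and define
$$\mu_\infty=\min_{s,a}\mu(s)\pi_\infty(a|s),\qquad T_\infty=\max_{s,s'}\mathbb E^{\pi_\infty}_s\big[\min\{k\ge0:S_k=s'\}\big].$$
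The two exponents are
$$\kappa=\frac{\log m}{\log(1/\gamma)},\qquad \kappa_\epsilon=\frac{\log(m/\epsilon)}{\log(1/\gamma)}.$$
Throughout, $c$ denotes absolute constants and $C$ denotes constants depending only on $(\gamma,\epsilon,m)$.

### 3.1 Finite-Time Analysis

Set $\xi_*=\lambda\tau/(8n)$.

**Theorem 1.** *Suppose Assumption 1 holds. Let $\xi\in(0,\xi_*]$, $\delta\in(0,1)$, $K\ge1$ and $\iota=\log\frac{16nmHK}{\delta\xi}$. If*
$$\alpha\le\frac{\xi^2}{400H^3\iota}\qquad\text{and}\qquad K\ge c\,\iota^2\Big(HT_\infty+\frac{H+\Gamma}{\alpha\mu_\infty}\Big),\qquad\text{where }\ \Gamma=\frac{C\,n^{\kappa+2}}{\tau^{\kappa_\epsilon+1}},$$
*then $\|Q_K-Q^*\|\le\xi$ with probability at least $1-\delta$. Moreover:*

*(a) If $\|Q_0-Q^*\|\le\xi_*/2$, one may take $\Gamma=0$.*

*(b) If transitions are deterministic and have no self-loops, any $\alpha\in(0,1]$ is allowed.*

Apply the theorem first with accuracy $\xi_*/2$. If more accuracy is wanted, lower the stepsize and apply part (a). This gives the following.

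**Corollary 1.** *Under Assumption 1, for $\xi\in(0,1]$ and a suitably tuned stepsize that is lowered at most once, $\|Q_K-Q^*\|\le\xi$ holds with high probability after*
$$K=\widetilde{\mathcal O}\left(\frac{H^4}{\mu_\infty\xi^2}+HT_\infty+\frac{C\,n^{\kappa+4}}{\tau^{\kappa_\epsilon+3}\,\mu_\infty}\right)\ \text{ steps.}$$

The first term is the statistical term of [2, 3] for an agent that is handed $\pi_\infty$ in advance. The last term is the price of having to learn $\pi_\infty$, and it does not depend on $\xi$. The constant $C$ and the exponents grow quickly as $\gamma\to1$. The result concerns growth in $n$ and $1/\tau$ at a fixed discount factor.

The power $n^\kappa$ comes from pairs that are close in the transition graph but hard to reach. Say that a pair $y$ is *within $d$ steps* of $s$ if some positive-probability path from $S_0=s$ has $Y_j=y$ for a $j\le d$. Call $\pi_\infty$ *$(d,G)$-accessible*, for an integer $G\ge1$, if from every $s$ it plays each such $y$ during its first $G$ steps with probability at least $1/G$.

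**Theorem 2.** *Let $d=\lceil2H\log(4H/\xi_*)\rceil$. If $\pi_\infty$ is $(d,G)$-accessible, then Theorem 1 holds with*
$$\Gamma=C\,n\,d\,G^{2\kappa+4}\,\tau^{-(\kappa_\epsilon+1)}.$$

Here $d$ is logarithmic in $n$. Hence $\Gamma$ is nearly linear in $n$ whenever $G$ is polynomial in $d$.

### 3.2 The Necessity of the Exponents

**Proposition 1.** *Fix $\gamma,\epsilon,m$, and let $\nu$ be the entropy. For each integer $J\ge1$ and each $\tau\in\{0\}\cup[\gamma^J,1]$, there are an initialization and an MDP with $n>J$ states such that Assumption 1 holds and*
$$\max\{T_\infty,1/\mu_\infty\}\le Cn^3,$$
*but for every stepsize rule $\mathbb P(\|Q_K-Q^*\|\ge1)\ge1/2$ whenever*
$$K\le\frac{n^{\kappa}\,\tau^{-\kappa_\epsilon}}{C\log^{2\kappa_\epsilon}(n/\tau)}\quad(\tau>0),\qquad\qquad K\le\tfrac14e^{\sqrt n/C}\quad(\tau=0).$$
*For $\tau>0$, the number $n$ is within a factor $C$ of $J^2\tau\gamma^{-J}$.*

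Measure the time to reach constant accuracy in units of $\max\{T_\infty,1/\mu_\infty\}$. Up to logarithms, its worst case lies between $n^{\kappa-3}\tau^{-\kappa_\epsilon}$ and $n^{\kappa+4}\tau^{-\kappa_\epsilon-3}$. At $\tau=0$ it is not polynomial. The proof is in Appendix A.

## 4 Proof of Theorem 1

We remove the noise, count the steps at which the current row is inaccurate, and convert this count into coverage. The three lemmas are proved in Appendix B.

### 4.1 Removing the Noise

**Lemma 1.** *Under the stepsize condition of Theorem 1, or in case (b), there are a stopping time $\zeta$ with $\mathbb P(\zeta\le K)\le\delta/4$, adapted tables $B_k\ge0$, and adapted scalars $U_k\ge0$ as follows. We have $\|B_0\|\le\|Q_0-Q^*\|$. The table $B_{k+1}$ differs from $B_k$ only at $Y_k$, where*
$$B_{k+1}(Y_k)\le(1-\alpha)B_k(Y_k)+\alpha\gamma U_{k+1}.\tag{2}$$
*Furthermore:*

1. *If $k<\zeta$, then $|Q_k-Q^*|\le B_k+\xi/2$ entrywise.*
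2. *If $k<\zeta$, some action $a$ satisfies $U_k+\big(V_k(S_k)-Q_k(S_k,a)\big)\le B_k(S_k,a)$.*
3. *If $k+1<\zeta$, then $B_{k+1}(Y_k)\le(1-\alpha)B_k(Y_k)+\alpha\gamma\max_aB_k(S_{k+1},a)$. In particular, $\|B_k\|$ is nonincreasing and at most $2H$ before $\zeta$.*

By part 2, any error passed back from a state is carried by an action whose apparent gap is at most its own error. If that error is small, the softmax plays the action with probability at least about $1/m$. This is why the exponent of $n$ involves $\kappa$ and not $\kappa_\epsilon$.

### 4.2 A Lyapunov Bound on the Number of Inaccurate Steps

Call step $k$ *$x$-bad* if $k<\zeta$ and $\max_aB_k(S_k,a)>x$.

**Lemma 2.** *Given the history at any stopping time, the expected number of $x$-bad steps from then on is at most*
$$\frac{Cn}{\alpha}\,\tau^{-(\kappa_\epsilon+1)}\,(\tau/x)^{\kappa+1}.$$

This lemma does not use Assumption 1. From now on, *bad* means $(\xi_*/2)$-bad. The lemma gives
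$$\mathbb E[\#\{\text{bad steps }k\ge t\}\mid\mathcal F_t]\le\Gamma/\alpha\quad\text{for every stopping time }t.\tag{3}$$
In case (a) there are no bad steps, by Lemma 1(3), so (3) holds with $\Gamma=0$.

### 4.3 From Few Inaccurate Steps to Coverage

If a step $k<\zeta$ is not bad, then $\|Q_k(S_k)-Q^*(S_k)\|\le\xi_*$. By (1),
$$|\pi_k(a|S_k)-\pi_\infty(a|S_k)|\le\frac{\pi_\infty(a|S_k)}{8n}\qquad\text{for all }a.\tag{4}$$

**Lemma 3.** *Fix a time $t$, a pair $y$ and an integer $N\ge1$. Let $\theta$ be the first $k\ge t$ such that $k\ge\zeta$, or $[t,k)$ contains $N$ plays of $y$, or $[t,k)$ contains $N$ bad steps. Then*
$$\mathbb E[\theta-t\mid\mathcal F_t]\le2T_\infty+6N/\mu_\infty.$$

### 4.4 Completing the Proof

Take $N=\lceil1/\alpha+\mu_\infty T_\infty\rceil$, so the bound in Lemma 3 is at most $8N/\mu_\infty$. Divide time into windows, each made of $\lceil2\iota\rceil$ blocks of length $\lceil16N/\mu_\infty\rceil$. Call a window *covering* if every pair is played at least $N$ times in it.

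Fix a pair and start $\theta$ at the beginning of a block. By Markov's inequality, $\theta$ occurs by the end of that block with conditional probability at least $1/2$. So it fails to do so in all blocks of a given window with probability at most $e^{-\iota}$. In the same way, applying Markov's inequality repeatedly to (3) shows that there are more than $\lceil2\Gamma/\alpha\rceil\lceil2\iota\rceil$ bad steps with probability at most $e^{-\iota}$.

By a union bound, the following all hold with probability at least $1-\delta$:

- $\zeta>K$;
- every window inside $[0,K)$ is covering or contains $N$ bad steps;
- at most $\lceil2\Gamma/\alpha\rceil\lceil2\iota\rceil/N$ of these windows are not covering.

Suppose $\|B_k\|=\beta$ at the start of a covering window. By Lemma 1(3), each play of $y$ multiplies $(B(y)-\gamma\beta)_+$ by at most $1-\alpha$. Since $N\ge1/\alpha$, the norm at the end of the window is at most
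$$\gamma\beta+e^{-1}(1-\gamma)\beta\le\Big(1-\frac1{2H}\Big)\beta .$$
After $\lceil2H\iota\rceil$ covering windows we therefore have $\|B_k\|\le2He^{-\iota}\le\xi/2$.

A window has length at most $c\iota N/\mu_\infty$, and $N\le2/\alpha+\mu_\infty T_\infty$. The assumed bound on $K$ thus provides enough windows, and Lemma 1(1) gives $\|Q_K-Q^*\|\le\xi$. ∎

## 5 Proof of Theorem 2

The quantity $\Gamma$ entered Section 4 only through (3), so it suffices to prove (3) with the new value. If $G^2>8n$, this follows from the old value. Assume $G^2\le8n$. Then $\xi/2\le\tau/(4G^2)$.

**A monotone majorant.** For a table $B$, let $B^{\to}(y)=\max\{B(s',a'):p(s'|y)>0,\ a'\in\mathcal A\}$. Put $\bar B_0\equiv2H$, and update only the played entry:
$$\bar B_{k+1}(Y_k)=(1-\alpha)\bar B_k(Y_k)+\alpha\gamma\bar B_k^{\to}(Y_k).$$
Lemma 1(3) gives $B_k\le\bar B_k$ for $k<\zeta$. If $\gamma\bar B_k^\to\le\bar B_k$, then $\gamma\bar B_{k+1}^\to\le\gamma\bar B_k^\to\le\bar B_{k+1}\le\bar B_k$. By induction, $\bar B_k$ is entrywise nonincreasing.

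**Productive pairs.** Let $\gamma'=(1+\gamma)/2$. Call $y$ *productive* at time $k$ if
$$\bar B_k(y)>\xi_*/2\qquad\text{and}\qquad\gamma'\bar B_k^\to(y)\le\bar B_k(y).$$
A productive pair stays productive until it is played. That play multiplies $\bar B(y)$ by at most $1-\alpha(1-\gamma/\gamma')\le1-\alpha/(2H)$. Hence there are at most $2nmd/\alpha$ productive plays in total.

At a bad step $k$, some productive pair lies within $d$ steps of $S_k$. To see this, start from a pair at $S_k$ with $\bar B_k>\xi_*/2$. While the current pair is not productive, move to a successor pair whose value is larger by a factor exceeding $1/\gamma'$. Fewer than $d$ moves are possible, because $(\gamma')^{-d}\xi_*/2\ge2H$.

**Coupling.** Call a step *very bad* if it is $\tau/(4G^2)$-bad. At any other step before $\zeta$, Lemma 1(1) and (1) put the action law within $1/(4G^2)$ of $\pi_\infty$ in total variation.

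From a bad step $k$, couple the next $G$ steps with a chain that follows $\pi_\infty$. By accessibility, with conditional probability at least $1/G-1/(4G)\ge1/(2G)$, the interval $[k,k+G)$ contains a productive play, a very bad step, or $\zeta$.

Cover the bad steps from time $t$ onward greedily by disjoint intervals of this form. Each contains at most $G$ bad steps. Bounding the very bad steps by Lemma 2, we obtain
$$\mathbb E[\#\{\text{bad steps }k\ge t\}\mid\mathcal F_t]\le2G^2\Big(\frac{2nmd}{\alpha}+\frac{Cn\,(4G^2)^{\kappa+1}}{\alpha\,\tau^{\kappa_\epsilon+1}}+1\Big).$$
This is (3) with the claimed $\Gamma$. ∎

## 6 A Gridworld Example

### 6.1 MDP Setup

Let $\mathcal S$ be the $L\times L$ torus with $L\ge4$ even, so $n=L^2$. The four actions move deterministically to the four neighbors, and $\mathcal R(s,a)=\mathbf 1\{s=0\}$. With $|s|$ denoting graph distance to $0$, we have $V^*(s)=\gamma^{|s|}/(1-\gamma^2)$.

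Earlier bounds are exponential here. In [4], $r_b\ge L$. The minimum over iterates used in [5] is $e^{-\Omega(L)}$, as one sees from a table that favors horizontal moves toward the column of $0$ by a constant margin.

### 6.2 Convergence Times: $\epsilon$-Softmax vs. $\epsilon$-Greedy

**Corollary 2.** *Let $\alpha\in(0,1]$.*

1. *Fix $\gamma$, $\epsilon$ and $\tau>0$. From every initialization, $\|Q_K-Q^*\|\le\xi$ holds with probability at least $1-\delta$ after $K=\alpha^{-1}n^2\,\mathrm{polylog}\big(n/(\alpha\delta\xi)\big)$ steps.*
2. *Let $\tau=0$ and $\epsilon\le1/2$. For some initialization, $\mathbb P(\|Q_K-Q^*\|=1)\ge1-K(3/5)^{L-1}$.*

*Proof.* (1) Constants may depend on $\gamma,\epsilon,\tau$, and we may assume $L$ is large. The entries of $Q^*(s)$ differ by at most $\gamma^{|s|}$. By (1), $\pi_\infty(a|s)$ is within a factor $c_s=1+\gamma^{|s|}/(\lambda\tau)$ of $1/4$. At most $4j$ states have $|s|=j\ge1$, so $\prod_sc_s$ is bounded uniformly in $L$.

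We use the forest formulas [16, Chapter 6, §3]. They express the stationary probabilities, exit distributions and mean hitting times of a finite chain as ratios of polynomials with nonnegative coefficients. Each monomial contains at most one transition probability from each row. These quantities for $\pi_\infty$ are therefore within the bounded factor $\prod_sc_s^2$ of those for simple random walk. In particular, $\mu_\infty=\Omega(1/n)$ and $T_\infty=\mathcal O(n^2)$.

Start a planar simple random walk within distance $d$ of $s'$. It hits $s'$ before leaving a disc about $s'$, of radius a large constant times $d$, with probability $\Omega(1/\log d)$. Its mean exit time from the disc is $\mathcal O(d^2)$ [17, Chapter 1]. Since $d=\mathcal O(\log n)$, the disc embeds in the torus, and both estimates transfer to $\pi_\infty$. Markov's inequality and $\pi_\infty\ge\lambda$ then give $(d,G)$-accessibility with $G=\mathcal O(d^2\log d)$.

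Theorem 2 now gives $\Gamma=n\,\mathrm{polylog}(n)$. Apply Theorem 1(b) with accuracy $\min\{\xi,\xi_*\}$.

(2) Let $S_0=0$, and let $s^\circ$ be the state with $|s^\circ|=L$. Obtain $Q_0$ from $Q^*$ by lowering one entry at $s^\circ$ by $1$. All actions at $s^\circ$ are optimal, so $V_0=V^*$, and the table does not change until $s^\circ$ is visited. Until then, at every state other than $0$, the distance $|S_k|$ rises by one with probability at most $3\epsilon/4\le3/8$ and otherwise falls by one. By gambler's ruin, each excursion from $0$ reaches $s^\circ$ with probability at most $(3/5)^{L-1}$. ∎

## 7 Conclusion

At positive temperature, on-policy Q-learning inherits the sample complexity of its limit policy, with a polynomial overhead whose degree is $\log|\mathcal A|/\log(1/\gamma)+\mathcal O(1)$ in the number of states. At temperature zero this fails.

We have not determined the additive constants in the exponents. We also do not know whether the term $HT_\infty$ can be reduced to a single hitting time, as it can in the off-policy setting [3].

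# Appendices

## A Proof of Proposition 1

The MDP is a corridor with a slight leftward drift and a combination lock at each position. The discounted prize behind each lock tilts $\pi_\infty$ just enough to cancel the drift. A learner that has not found a prize must either open a lock or cross the corridor against the drift.

**Construction.** The states are pairs $(i,j)$ with position $0\le i\le I$ and level $0\le j\le J$. Let $z=(I,0)$, and set
$$v_j=\gamma^{J-j}\,\frac{J+j}{2J},\qquad g_j=\gamma v_{j+1}-v_j=\frac{\gamma^{J-j}}{2J}\quad(j<J).$$
At states other than $z$, the dynamics are as follows.

- At level $j<J$, action $1$ pays $-g_j$ and leads to level $j+1$. At level $J$, it pays $1-\gamma v_0$ and leads to level $0$.
- Every other action pays $0$ and leads to level $0$.
- The position changes only on steps taken from level $0$. Action $1$ raises it by one with probability $u$. Any other action lowers it by one, if it is positive, with probability $1/(m-1)$.

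At $z$, every action leads to a uniformly random state and pays $v_0-\gamma\bar v$, where $\bar v$ is the average of the $v_j$. All rewards lie in $[-1,1]$.

The Bellman equation holds with $V^*(i,j)=v_j$, whatever $u$ and $I$ are. Away from $z$, action $1$ has value $v_j$ and the others have value $\gamma v_0<v_j$.

Write the probability of action $1$ at level $0$ under $\pi_\infty$ as $(1+\beta)/m$. For $\tau>0$, with $x=(1-\gamma)\gamma^J/(2\tau)\le1/2$,
$$\beta=(1-\epsilon)\frac{(m-1)(e^x-1)}{e^x+m-1},$$
which is within a factor $C$ of $\gamma^J/\tau$. For $\tau=0$, we have $\beta=(1-\epsilon)(m-1)$. Choose
$$u=\frac1{1+\beta},\qquad I=1+\Big\lceil\frac{J\log(1/\lambda)}{\log(1+\beta)}\Big\rceil .$$
Then $n=(I+1)(J+1)$ is within a factor $C$ of $J^2\tau\gamma^{-J}$ when $\tau>0$, and of $J^2$ when $\tau=0$.

**The limit policy explores.** Under $\pi_\infty$, a step from a level-$0$ state other than $z$ moves right with probability $1/m$ and left with probability at most $1/m$. Position $I$ is thus reached after at most $mI^2$ such steps in expectation. Visits to level $0$ are at most $J+1$ steps apart, so $z$ is reached in mean time at most $mn^2$.

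Each visit to $z$ leads to any given state with probability $1/n$. Hence the chain is irreducible and $T_\infty\le2mn^3$. Kac's formula gives $\mu_\infty\ge\lambda/(1+T_\infty)$.

**The learner does not.** Let $S_0=(0,0)$. Set $Q_0((i,j),1)=-g_j$ for $j<J$ and $(i,j)\ne z$, and set all other entries to zero. Then $V_0\equiv0$. Until the trajectory visits $z$ or level $J$, every update target equals the current entry. Up to that time $Q_k=Q_0$ for any stepsizes, and the error at $((0,J),1)$ equals $1$.

Under the policy given by $Q_0$, a step from level $0$ moves right with probability at most $u/m$. From a positive position it moves left with probability at least $1/m$. By gambler's ruin, each excursion from position $0$ reaches position $I$ with probability at most $u^{I-1}\le\lambda^J$.

If $\tau=0$, each attempt from level $0$ reaches level $J$ with probability $\lambda^J$. So $\mathbb P(Q_K\ne Q_0)\le2K\lambda^J$, and the claim follows from $n\le CJ^2$.

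If $\tau>0$, action $1$ has probability at most $\min\{1/m,\ \lambda+e^{-g_j/\tau}\}$ at level $j<J$. Let $\ell$ be the number of integers $r\ge1$ with $\gamma^r\ge2J\tau$. Then $\ell<J$, and $g_{J-r}/\tau\ge\gamma^{-(\ell-r)}$ for $1\le r\le\ell$. An attempt therefore reaches level $J$ with probability at most
$$m^{-(J-\ell)}\lambda^\ell\prod_{i\ge0}\Big(1+\lambda^{-1}e^{-\gamma^{-i}}\Big)\le Cm^{-J}\epsilon^\ell .$$
We have $\lambda^J\le m^{-J}\epsilon^\ell$ and $m^{-J}=\gamma^{J\kappa}\le C(J^2\tau/n)^\kappa$. Since $\gamma^{\ell+1}<2J\tau$ and $\epsilon=\gamma^{\kappa_\epsilon-\kappa}$, we also have $\epsilon^\ell\le C(J\tau)^{\kappa_\epsilon-\kappa}$. A union bound gives
$$\mathbb P(Q_K\ne Q_0)\le CK\,J^{\kappa+\kappa_\epsilon}\,\tau^{\kappa_\epsilon}\,n^{-\kappa}.$$
Finally, $J\le C\log(n/\tau)$ and $\kappa\le\kappa_\epsilon$. ∎

## B Proofs of the Lemmas in Section 4

### B.1 Proof of Lemma 1

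The first two steps adapt [3, Section 4].

**Variance bound.** Let $\mathrm{sd}(y)$ be the standard deviation of $\gamma V^*(S')$ for $S'\sim p(\cdot|y)$. Let $P_\pi$ be the state–action kernel of an arbitrary policy $\pi$. Put $W=H-Q^*\in[0,2H]$ and $r=1-\mathcal R\in[0,2]$. Then $W=r+\gamma\,\mathbb E[\min_aW(S',a)]$. With entrywise squares,
$$\mathrm{sd}^2\le\gamma P_\pi W^2-(W-r)^2\le-(I-\gamma P_\pi)W^2+8H .$$
Thus $(I-\gamma P_\pi)^{-1}\mathrm{sd}^2\le8H^2$. By Cauchy–Schwarz, $(I-\gamma P_\pi)^{-1}\mathrm{sd}\le3H^{3/2}$.

**Envelopes.** Let $\rho=\xi/2$ and $b=2\sqrt{\alpha\iota}\,(\mathrm{sd}+\rho)+4\alpha\iota H$. Define $Q^\pm$ by $Q^\pm=\mathcal HQ^\pm\pm b$. Monotonicity gives $Q^-\le Q^*\le Q^+$.

Both differences $E=Q^+-Q^*$ and $E=Q^*-Q^-$ satisfy $E\le b+\gamma P_\pi E$, with $\pi$ greedy for the larger table. Since $\alpha\iota\le\rho^2/(100H^3)$,
$$\|Q^\pm-Q^*\|\le2\sqrt{\alpha\iota}\,(3H^{3/2}+H\rho)+4\alpha\iota H^2\le\rho .$$

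**Noise.** Put
$$w_k^\pm=\gamma\Big(V^\pm(S_{k+1})-\sum_{s'}p(s'|Y_k)V^\pm(s')\Big)+\gamma\big(V_k-V_{k+1}\big)(S_{k+1}).$$
Let $Z_0^\pm=0$ and $Z^\pm_{k+1}(Y_k)=(1-\alpha)Z_k^\pm(Y_k)+\alpha w_k^\pm$, with other entries unchanged. Let $\zeta$ be the first $k$ at which $|Z_k^\pm|\le b$ fails for some entry and sign.

The second part of $w_k^\pm$ has absolute value at most $2\alpha H$, and so does its contribution to $Z^\pm$. For the first part, realize the successors of each pair $y$ as an i.i.d. sequence. After $j$ plays of $y$, the contribution is a weighted sum of independent centered variables, each bounded by $3H$ and with standard deviation at most $\mathrm{sd}(y)+\rho$. The weights are deterministic, each is at most $\alpha$, and their squares sum to at most $\alpha$.

By Bernstein's inequality, this sum exceeds $\sqrt{2\alpha\iota}\,(\mathrm{sd}(y)+\rho)+2\alpha\iota H$ in absolute value with probability at most $2e^{-\iota}$. A union bound over $y$, $j\le K$ and the sign gives $\mathbb P(\zeta\le K)\le\delta/4$.

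In case (b), take $b=0$ instead. Then $Q^\pm=Q^*$, $w_k^\pm=0$ and $\zeta=\infty$.

**The remainder.** Let $D_k^\pm=Q_k-\mathcal HQ^\pm-Z_k^\pm$. The update rule gives
$$D_{k+1}^\pm(Y_k)=(1-\alpha)D_k^\pm(Y_k)+\alpha\gamma\,(V_{k+1}-V^\pm)(S_{k+1}).$$
Define
$$B_k=\max\{D_k^+,-D_k^-,0\},\qquad U_k=\max\{(V_k-V^+)(S_k),\ (V^--V_k)(S_k),\ 0\}.$$
Then (2) holds. Also $\|B_0\|\le\|Q_0-Q^*\|$, because $\mathcal HQ^-\le Q^*\le\mathcal HQ^+$. For $k<\zeta$,
$$Q^--B_k\le Q_k\le Q^++B_k,$$
which proves part 1.

For part 2, suppose first that $U_k=(V^--V_k)(S_k)$, and take $a$ greedy for $Q^-$. The left side then equals $(Q^--Q_k)(S_k,a)\le B_k(S_k,a)$. Otherwise take $a$ greedy for $Q_k$. The left side is then $U_k\le(Q_k-Q^+)_+(S_k,a)\le B_k(S_k,a)$.

For part 3, part 2 gives $U_{k+1}\le B_{k+1}(y)$ for some pair $y$ at $S_{k+1}$. If $y\ne Y_k$, then $B_{k+1}(y)=B_k(y)$. If $y=Y_k$, then (2) gives $(1-\alpha\gamma)B_{k+1}(y)\le(1-\alpha)B_k(y)$, so $B_{k+1}(y)\le B_k(y)$. In both cases $U_{k+1}\le B_k(y)$, and we substitute this into (2). ∎

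### B.2 Proof of Lemma 2

Let $x_0=\tau/(2mH)$, and define the increasing convex function
$$\Psi(x)=\max\Big\{\Big(\frac{x}{\gamma x_0}\Big)^{\kappa+1},\ \Big(\frac{x}{\gamma x_0}\Big)^{\kappa_\epsilon+1}\Big\},\qquad x\ge0.$$
Since $\gamma^\kappa=1/m$ and $\gamma^{\kappa_\epsilon}=\lambda$,
$$\Psi(\gamma x)\le\frac\gamma m\Psi(x)\ \text{ for all }x,\qquad\Psi(\gamma x)=\gamma\lambda\Psi(x)\ \text{ for }x\ge x_0 .$$

Fix $k<\zeta$. Let $a$ be the action from Lemma 1(2), and put $\beta=B_k(S_k,a)$. Both $U_k$ and the gap $V_k(S_k)-Q_k(S_k,a)$ are at most $\beta$. If $\beta<x_0$, then (1) gives $\pi_k(a|S_k)\ge(1+\gamma)/(2m)$. If $\beta\ge x_0$, we use $\pi_k(a|S_k)\ge\lambda$. In either case,
$$\Psi(\gamma U_k)\le\frac{2\gamma}{1+\gamma}\,\pi_k(a|S_k)\Psi(\beta)\le\Big(1-\frac1{2H}\Big)\psi_k,\qquad\psi_k:=\mathbb E[\Psi(B_k(Y_k))\mid\mathcal F_k].\tag{5}$$

Define
$$\Lambda_k=\Big(\sum_y\Psi(B_k(y))-\alpha\Psi(\gamma U_k)\Big)\mathbf 1\{k<\zeta\}.$$
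By (5) and Lemma 1(3), $0\le\Lambda_k\le nm\Psi(2H)$. For $k<\zeta$, inequality (2) and convexity give
$$\Lambda_{k+1}\le\sum_y\Psi(B_k(y))-\alpha\Psi(B_k(Y_k)).$$
This also holds when $k+1=\zeta$, because the right side is nonnegative. Taking conditional expectations and using (5),
$$\mathbb E[\Lambda_{k+1}\mid\mathcal F_k]\le\Lambda_k-\frac{\alpha}{2H}\,\psi_k\,\mathbf 1\{k<\zeta\}.$$

At an $x$-bad step, $\psi_k\ge\lambda\Psi(x)$. Summing from the given stopping time, the expected number of such steps is at most
$$\frac{2Hnm\,\Psi(2H)}{\alpha\lambda\,\Psi(x)}\le\frac{2Hnm}{\alpha\lambda}\Big(\frac{4mH^2}{\gamma\tau}\Big)^{\kappa_\epsilon+1}\Big(\frac\tau x\Big)^{\kappa+1}.\qquad∎$$

### B.3 Proof of Lemma 3

Fix a state $v$, and let $h(s)\in[0,T_\infty]$ be the mean hitting time of $v$ from $s$ under $\pi_\infty$. Put $h(s,a)=1+\sum_{s'}p(s'|s,a)h(s')$. By Kac's formula,
$$\bar h(s):=\sum_a\pi_\infty(a|s)h(s,a)=h(s)+\frac{\mathbf 1\{s=v\}}{\mu(v)}.$$

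**The effect of one action.** Let $r(s,a)$ be the mean return time to $s$ when the first action is $a$ and $\pi_\infty$ is followed afterwards. Waiting for a return to $s$ and then for a visit to $v$ shows that $h(s,a)\le r(s,a)+\bar h(s)$. Kac's formula also gives $\sum_a\pi_\infty(a|s)r(s,a)=1/\mu(s)$. The positive and negative parts of $h(s,\cdot)-\bar h(s)$ have equal means, so
$$\sum_a\pi_\infty(a|s)\big(h(s,a)-\bar h(s)\big)_\pm\le\frac1{\mu(s)}.\tag{6}$$

Along the actual trajectory,
$$\mathbb E[h(S_{k+1})-h(S_k)\mid\mathcal F_k]=-1+\frac{\mathbf 1\{S_k=v\}}{\mu(v)}+e_k,\qquad e_k=\sum_a\pi_k(a|S_k)\big(h(S_k,a)-\bar h(S_k)\big).$$
By (6), $|e_k|\le1/\mu_\infty$ at every step. The sum defining $e_k$ vanishes when $\pi_k$ is replaced by $\pi_\infty$. So at a step $k<\zeta$ that is not bad, (4) and (6) give $|e_k|\le1/(4n\mu(S_k))$.

**Closing the estimate.** Truncate $\theta$ at a deterministic time, to be removed by monotone convergence. All expectations below are conditional on $\mathcal F_t$. Define
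$$\ell=\mathbb E[\theta-t],\qquad x_s=\frac{\mathbb E\,\#\{k\in[t,\theta):S_k=s\}}{\mu(s)},\qquad T'=T_\infty+\frac N{\mu_\infty}.$$
There are at most $N$ bad steps in $[t,\theta)$. Optional stopping gives, for every $v$,
$$|x_v-\ell|\le T'+\frac1{4n}\sum_sx_s\le T'+\frac14\max_sx_s .$$
Hence $\max_sx_s\le\frac43(\ell+T')$. Substituting this back yields $\ell\le\frac32x_v+2T'$ for every $v$.

Now write $y=(v,a)$. The pair $y$ is played at most $N$ times in $[t,\theta)$, so (4) gives
$$N\ge\tfrac78\,\pi_\infty(a|v)\big(\mu(v)x_v-N\big).$$
Thus $x_v\le15N/(7\mu_\infty)$, and $\ell\le2T_\infty+6N/\mu_\infty$. ∎
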